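# An Elementary Proof of the Performance Bound for LSPI on American Options

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li, Szepesvári and Schuurmans (2009) gave a finite-time bound on the performance of exercise policies learned by least-squares policy iteration (LSPI). We prove this bound from first principles, using three triangle inequalities and one symmetrization. The same argument improves the estimation rate from $n^{-1/4}$ to $n^{-1/2}$, up to logarithms. The printed statement omits two things on which its original proof relies: the function class is uniformly bounded, and the constant scales with the payoff. We show that the statement is false if either is simply dropped. For the bounded class we prove it at every sample size, with an absolute constant times the largest payoff. We also prove it for LSPI with unconstrained weights when the features have bounded leverage, with the same constant beyond an explicit sample size.

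## 1 Introduction

The owner of an *American option* must decide each day whether to collect the current payoff or to wait. A rule for this decision is an *exercise policy*, and finding a good one is an optimal stopping problem. When only sampled price paths are available, a policy can be learned by least-squares policy iteration, LSPI (Lagoudakis and Parr 2003). Theorem 1 of Li et al. (2009) bounds the loss of the learned policy by the sum of an approximation error, an estimation error and an iteration error.

Their proof is a sketch of how to adapt the proof of Theorem 4 of Antos et al. (2008). That proof uses a deviation inequality for mixing processes, covering estimates based on the pseudo-dimension and the VC-crossing dimension, and an error propagation analysis with concentrability coefficients.

Our first contribution is a short, complete proof that needs none of these tools. We measure errors by the norm of their positive part, which reduces error propagation to three lines. We treat each trajectory as one observation, so a single symmetrization controls all the iterations.

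Our second contribution is to make the hypotheses precise. The theorem of Antos et al. concerns a uniformly bounded function class, and its constant depends on the scale of the rewards. Li et al. print their result with unrestricted weights and a universal constant. Read literally in this way it is false, as two small examples show. We prove it for the bounded class, with the constant $100R_{\max}$. We also prove it for unrestricted weights under a leverage condition.

Several earlier works are close to ours. The loss function and the decomposition into two inherent errors are due to Antos et al. (2008). Our propagation lemma is a version of the Bellman-residual bound of Munos (2003). It rests on the observation of Tsitsiklis and Van Roy (2001) that the price distribution makes the transition operator non-expansive. The empirical counterpart of that observation appears in Lazaric et al. (2010).

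Faster rates for related methods are also known. Lazaric et al. (2012) treat LSPI under conditions on the Gram matrix, and Farahmand et al. (2016) treat regularized policy iteration. Chen and Jiang (2019) give a simplified analysis of a non-iterative minimax method over finite classes, and Uehara et al. (2021) study minimax methods over general classes. Our symmetrization combines the double sample of Vapnik and Chervonenkis (1971) with a negative quadratic term, an idea we take from Liang et al. (2015), Zhivotovskiy and Hanneke (2016) and Kanade et al. (2022). None of the results of these papers is used without proof.

We first describe the decision problem and the algorithm. We then state and discuss the bound and give the two examples. The proof is in the Appendix.

## 2 Option exercise as a Markov decision process

Let $S_0,\dots,S_{T-1}$ be a Markov price process and let $X_t=(S_t,t)$ be the state. After the last stage the process enters the exit state, $X_T=e$. All functions of the state are taken to vanish at $e$. Exercising at $x$ pays $g(x)$, where $|g|\le R_{\max}$ and $R_{\max}>0$. The discount factor is $\gamma\in(0,1)$, and $Q_{\max}=R_{\max}/(1-\gamma)$.

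Let $\nu$ be the average of the laws of $X_0,\dots,X_{T-1}$, and write $\|\cdot\|$ for the $L^2(\nu)$ norm. Put $Pu(x)=\mathbb E[u(X_{t+1})\mid X_t=x]$. Jensen's inequality and $u(e)=0$ give

$$\|Pu\|^2\le\frac1T\sum_{t<T}\mathbb E\,u(X_{t+1})^2\le\|u\|^2. \tag{1}$$

A policy $\pi$ maps each state to $1$ (exercise) or $0$ (continue). The value of exercising is known to be $g$, so we identify an action-value function $Q$ with its continuation part $q=Q(\cdot,0)$. The Bellman operator of $\pi$ is then

$$\mathcal T^\pi q=\gamma P\big(\pi g+(1-\pi)q\big).$$

Its fixed point is the continuation value $q^\pi$, and $|q^\pi|\le\gamma R_{\max}$. Backward induction gives an optimal policy $\pi^*$, with $q^*=q^{\pi^*}\ge q^\pi$ for all $\pi$. The quantity bounded by Li et al. is $\|q^*-q^\pi\|$, which never exceeds $2\gamma R_{\max}$.

The policy *greedy* for $q$ exercises where $g>q$ and continues where $g<q$. Ties are broken by a fixed rule, which may depend on the state.

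## 3 The algorithm

Given features $\varphi$ with values in $\mathbb R^d$, let $V=\{\theta^{\mathsf T}\varphi:\theta\in\mathbb R^d\}$, and let $\mathcal F\subseteq V$ be nonempty and closed. The data are $N$ independent copies of the trajectory $Z=(X_0,\dots,X_T)$, giving $n=NT$ transitions. We write $\hat{\mathbb E}$ for the average over these copies and $\|u\|_n^2=\hat{\mathbb E}\,\frac1T\sum_{t<T}u(X_t)^2$.

For a policy $\pi$ and $q,h\in V$, define the regression targets and the loss by

$$Y_t=\gamma\big(\pi g+(1-\pi)q\big)(X_{t+1}),\qquad 
\ell_{\pi,q,h}(Z)=\frac1T\sum_{t<T}\Big[(q(X_t)-Y_t)^2-(h(X_t)-Y_t)^2\Big].$$

Following Antos et al. (2008), *LSPI over $\mathcal F$* starts from any $q_0\in\mathcal F$. At step $k$ it lets $\pi_k$ be greedy for $q_k$ and picks

$$q_{k+1}\in\arg\min_{q\in\mathcal F}J_{\pi_k}(q),\qquad J_\pi(q)=\sup_{h\in\mathcal F}\hat{\mathbb E}\,\ell_{\pi,q,h}.$$

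The same data are used in every iteration.

To recover the usual form of LSPI, note that $J_\pi(q)\ge0$, with equality exactly when $q$ is a least-squares fit in $\mathcal F$ to its own targets. For $\mathcal F=V$, equality is the least-squares temporal difference (LSTD) equation

$$\hat{\mathbb E}\sum_{t<T}\varphi(X_t)\big(q(X_t)-Y_t\big)=0, \tag{2}$$

which is the linear system of Li et al. (2009, Section 4.1). This system always has a solution. Indeed, shifting along the trajectories does not increase $\|\cdot\|_n$, so the map from $q$ to the least-squares fit of its targets is a $\gamma$-contraction on the vectors of sample values.

Thus LSPI over $V$ is ordinary LSPI. Moreover, a run of ordinary LSPI that stays in a smaller class $\mathcal F$ is a run of LSPI over $\mathcal F$.

## 4 Theoretical results

With $\pi$ ranging over the policies greedy for members of $\mathcal F$, the inherent Bellman errors are

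$$E_\infty=\sup_\pi\inf_{q\in\mathcal F}\|q-\mathcal T^\pi q\|,\qquad 
E_1=\sup_\pi\sup_{q\in\mathcal F}\inf_{h\in\mathcal F}\|h-\mathcal T^\pi q\|.$$

Let $E(\mathcal F)=(E_\infty^2+E_1^2)^{1/2}$.

**Theorem 1 (Performance of LSPI).** *Let $0<\delta<1$ and assume one of the following.*

*(a) Every function in $\mathcal F$ is bounded in absolute value by $Q_{\max}$. In this case set $\kappa=1$.*

*(b) $\mathcal F=V$, and for some $\kappa\ge1$ we have $\|u\|_\infty\le\kappa\|u\|$ for all $u\in V$.*

*Then, with probability at least $1-\delta$, every run of LSPI over $\mathcal F$ satisfies, for all $M\ge1$,*

$$\|q^*-q^{\pi_M}\|\le\frac{2\gamma}{(1-\gamma)^2}\Big(E(\mathcal F)+\Delta_n+\gamma^{M/2}R_{\max}\Big), \tag{3}$$

*where*

$$\Delta_n=CR_{\max}\Big(\frac{\Lambda\max(\Lambda,1)}{n}\Big)^{1/4},\qquad \Lambda=d\log\frac{n}{1-\gamma}+\log\frac M\delta+T.$$

*In case (a), $C=100$. In case (b), one can take $C=100\kappa$ for every $n$, and $C=100$ if $n\ge\kappa^8\Lambda^2$. On the same event, with $\lambda=3d\log(5n)+\log(1/\delta)$,*

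$$\|q^*-q^{\pi_M}\|\le\frac{2\gamma}{(1-\gamma)^2}\Big(E(\mathcal F)+50\kappa Q_{\max}\sqrt{\lambda/N}\Big)+2\gamma^{M+1}R_{\max}. \tag{4}$$

Case (a) of (3) is the theorem of Li et al., in the setting of the result from which they derive it. It assumes nothing about the Gram matrix of the features. For payoffs bounded by one, the constant is universal; in particular it does not depend on $\gamma$.

Case (b) concerns the algorithm and the function class exactly as they are printed in Li et al. The leverage constant $\kappa$ is finite whenever the features are bounded and their Gram matrix under $\nu$ is nonsingular.

The proof gives (4) first. Compared with (3), its estimation term decays as $n^{-1/2}$ up to a logarithm, for fixed $T$, and does not grow with $M$. Its iteration term decays as $\gamma^M$.

## 5 Two examples

Both examples use ordinary LSPI with $\mathcal F=V$, $T=3$, $\gamma=1/2$, and the put payoff $g(s,t)=(1-s)^+$. The features vanish at the last stage, so every greedy policy collects the payoff there.

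**Some boundedness hypothesis is necessary.** Let $N\ge3$ and $p=N^{-4}$. The price path is $(1,\frac34,0)$ with probability $1-p$ and $(1,2,2)$ otherwise. Call the corresponding stage-1 states $x$ and $x'$. Let $\varphi_1$ be the indicator of stage 0. Let $\varphi_2$ equal $1/N$ at $x$, $1$ at $x'$, and $0$ elsewhere.

For greedy $\pi$ and $q\in V$, the function $\mathcal T^\pi q$ equals $1/2$ at $x$ and vanishes at $x'$ and at stage 2. Taking $\theta_2=N/2$ and matching stage 0 with $\theta_1$ leaves an error only at $x'$. Hence $E_\infty,E_1\le\frac N2\sqrt{p/3}$, and $E(V)\le1/N$.

With probability at least $p$ the sample contains $x'$. Equation (2) then gives $\theta_2\le1/2$ in every iteration, so $q_M(x)<1/4=g(x)$. The learned policy exercises at $x$, although waiting is worth $1/2$, and

$$\|q^*-q^{\pi_M}\|\ge\frac{1-p}{8\sqrt3}.$$

With $\delta=p/2$ and $M=N$, the right side of (3) tends to zero as $N\to\infty$ for any fixed $C$. So (3) fails for unrestricted weights and a universal constant. Failures of least squares caused by points of high leverage are known in regression; see Mourtada et al. (2021).

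**The constant must scale with the payoff.** Let the paths $(1,\frac78,0)$ and $(1,\frac78,2)$ be equally likely. Use the indicators of stages 0 and 1 as features, so that $E(V)=0$, and take $N=1$ and $\delta=1/4$.

With probability $1/2$ the second path is observed. LSPI then exercises at stage 1 for $1/8$, although waiting is worth $1/4$. Fix $M$ so large that the iteration term of (3) is less than half the resulting loss, and multiply $g$ by $c$. Both quantities are multiplied by $c$, so $\Delta_n$ must grow linearly in $c$. The same example works for the class of all members of $V$ bounded by $Q_{\max}$.

## 6 Conclusions

For a bounded function class, the performance bound for LSPI on stopping problems follows from a contraction property of the positive part and one exponential moment estimate. The same two facts cover unconstrained LSPI under bounded leverage, and they give a faster rate in both cases. We have not tried to optimize the constants. We leave open how far the leverage condition can be weakened.

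## Appendix

We prove two general lemmas, apply the second to the LSPI loss, and then deduce the theorem. State spaces, kernels and functions are assumed Borel. The suprema to which we apply Lemma 2 run over finitely many Borel families indexed by $\mathbb R^d$, so they are measurable in the completed probability space.

**Lemma 1 (One step of policy iteration).** *Let $\pi$ be any policy and let $\pi'$ be greedy for a bounded function $q$. Then*

$$\|q^*-q^{\pi'}\|\le\gamma\|q^*-q^\pi\|+\frac{\sqrt2\,\gamma}{1-\gamma}\,\|q-\mathcal T^\pi q\|.$$

*Proof.* Put $D(u,v)=\|(u-v)^+\|$. This satisfies the triangle inequality and vanishes when $u\le v$. For any policy $\sigma$ we have $\mathcal T^\sigma u-\mathcal T^\sigma v\le\gamma P(u-v)^+$, so (1) gives $D(\mathcal T^\sigma u,\mathcal T^\sigma v)\le\gamma D(u,v)$. Greediness gives $D(\mathcal T^\sigma q,\mathcal T^{\pi'}q)=0$. With $r=q-\mathcal T^\pi q$, it follows that

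$$\begin{aligned}
D(q^\pi,q)&\le D(q^\pi,\mathcal T^\pi q)+D(\mathcal T^\pi q,q)&&\le\gamma D(q^\pi,q)+\|r^-\|,\\
D(q,q^{\pi'})&\le D(q,\mathcal T^\pi q)+D(\mathcal T^{\pi'}q,q^{\pi'})&&\le\|r^+\|+\gamma D(q,q^{\pi'}),\\
D(q^*,q^{\pi'})&\le D(q^*,\mathcal T^{\pi^*}q)+D(\mathcal T^{\pi'}q,q^{\pi'})&&\le\gamma\big[D(q^*,q^\pi)+D(q^\pi,q)+D(q,q^{\pi'})\big].
\end{aligned}$$

The first two lines bound the sum of the last two terms in the bracket by $(\|r^-\|+\|r^+\|)/(1-\gamma)\le\sqrt2\|r\|/(1-\gamma)$. Finally, $D(q^*,q^\sigma)=\|q^*-q^\sigma\|$ for every $\sigma$. ∎

**Lemma 2 (Symmetrization).** *Let $\mathcal G$ be a class of functions of a trajectory, bounded in absolute value by $1/10$, with at most $K$ distinct restrictions to any $2N$ trajectories. With probability at least $1-\delta$, every $f\in\mathcal G$ satisfies*

$$\mathbb Ef-\hat{\mathbb E}f\le4\,\mathbb Ef^2+\frac{\log(K/\delta)}N.$$

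*Proof.* Let $W=N\sup_f(\mathbb Ef-4\mathbb Ef^2-\hat{\mathbb E}f)$ and $\psi(a,b)=\exp(a-4a^2-b)$. Let $(Z_j')$ be an independent copy of the sample $(Z_j)$. By Jensen's inequality,

$$\mathbb E\exp W\le\mathbb E\sup_f\prod_{j=1}^N\psi\big(f(Z_j'),f(Z_j)\big).$$

Swapping each pair $(Z_j,Z_j')$ independently with probability $1/2$ leaves the right side unchanged. Condition on the $2N$ trajectories, bound the supremum by the sum over the at most $K$ restrictions, and average over the swaps. Each term becomes a product of factors of the form

$$\frac{\psi(a,b)+\psi(b,a)}2=\exp(-2a^2-2b^2)\,\cosh\big((a-b)(1-2a-2b)\big).$$

Each factor is at most 1, because $\cosh y\le\exp(y^2/2)$, $(a-b)^2\le2a^2+2b^2$ and $(1-2a-2b)^2\le2$. Thus $\mathbb E\exp W\le K$, and Markov's inequality finishes the proof. ∎

From now on put $B=2\kappa Q_{\max}$ and $\eta=400B^2\lambda/N$.

**Lemma 3 (Deviation of the loss).** *Let $\mathcal H\subseteq V$ consist of functions bounded in absolute value by $B$. With probability at least $1-\delta$, for all $q,h\in\mathcal H$ and all $\pi$ greedy for a member of $V$,*

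$$\big|\hat{\mathbb E}\ell_{\pi,q,h}-\mathbb E\ell_{\pi,q,h}\big|\le\tfrac16\|q-h\|^2+\eta, \tag{5}$$

*and consequently*

$$\tfrac23\|q-\mathcal T^\pi q\|^2-\tfrac43\|h-\mathcal T^\pi q\|^2-\eta\ \le\ \hat{\mathbb E}\ell_{\pi,q,h}\ \le\ \tfrac43\|q-\mathcal T^\pi q\|^2+\eta. \tag{6}$$

*Proof.* Take a maximal $(B/n)$-separated subset of $\mathcal H$ in the supremum norm. It is a $(B/n)$-net, and comparing volumes in dimension at most $d$ shows that it has at most $(2n+1)^d$ elements.

On $m$ given states, a greedy policy is determined by the signs, in $\{-,0,+\}$, of the $m$ affine functions $\theta\mapsto g(x)-\theta^{\mathsf T}\varphi(x)$. Let $s(m,d)$ be the largest number of sign vectors of $m$ affine functions on $\mathbb R^d$. A new hyperplane splits only the cells it meets, each into at most three, so $s(m,d)\le s(m-1,d)+2s(m-1,d-1)$. Starting from $s(0,d)=s(m,0)=1$, induction gives $s(m,d)\le(2m+1)^d$.

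Let $\mathcal G$ consist of the functions $\pm\ell_{\pi,q,h}/(384B^2)$ with $\pi$ greedy and $q,h$ in the net. Taking $m=2n$, we see that $\mathcal G$ has at most

$$2(4n+1)^d(2n+1)^{2d}\le(5n)^{3d}$$

restrictions to any $2N$ trajectories. Since $|Y_t|\le B$, we have $|\ell_{\pi,q,h}|\le4B^2$. Factoring the difference of squares and using Jensen's inequality gives $\mathbb E\ell_{\pi,q,h}^2\le16B^2\|q-h\|^2$. Lemma 2 now yields (5) on the net, with $384B^2\lambda/N$ in place of $\eta$.

For general $q,h$, move them to the net while keeping $\pi$ fixed. Each of $(q-Y_t)^2$, $(h-Y_t)^2$ and $(q-h)^2$ changes by at most $8B^2/n$. The total cost in (5) is at most $34B^2/n\le16B^2\lambda/N$, which proves (5).

Finally, put $a=\|q-\mathcal T^\pi q\|$ and $b=\|h-\mathcal T^\pi q\|$. Since $\mathbb E[Y_t\mid X_t]=\mathcal T^\pi q(X_t)$, the conditional variances cancel and $\mathbb E\ell_{\pi,q,h}=a^2-b^2$. As $\|q-h\|^2\le2a^2+2b^2$, (6) follows from (5). ∎

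**Proof of Theorem 1, case (a).** Work on the event of Lemma 3 with $\mathcal H=\mathcal F$. Taking the supremum over $h$ in (6) and using the minimality of $q_{k+1}$ gives

$$\tfrac23\|q_{k+1}-\mathcal T^{\pi_k}q_{k+1}\|^2-\tfrac43E_1^2-\eta\le J_{\pi_k}(q_{k+1})=\min_{q\in\mathcal F}J_{\pi_k}(q)\le\tfrac43E_\infty^2+\eta.$$

Hence, for every $k$,

$$\|q_{k+1}-\mathcal T^{\pi_k}q_{k+1}\|^2\le2E(\mathcal F)^2+3\eta. \tag{7}$$

Applying Lemma 1 $M$ times, starting from $\|q^*-q^{\pi_0}\|\le2\gamma R_{\max}$, gives

$$\|q^*-q^{\pi_M}\|\le2\gamma^{M+1}R_{\max}+\frac{2\gamma}{(1-\gamma)^2}\Big(E(\mathcal F)+\sqrt{3\eta/2}\Big).$$

This implies (4), since $\sqrt{3\eta/2}\le50\kappa Q_{\max}\sqrt{\lambda/N}$.

We deduce (3) from (4) for general $\kappa$. Since $\Lambda\ge1$, we have $\Delta_n=CR_{\max}\xi$ with $\xi=(\Lambda^2/n)^{1/4}$. If $\xi\ge(1-\gamma)^2$, the right side of (3) exceeds $2\gamma R_{\max}$ and there is nothing to prove. Otherwise $\xi<1$, so $n\ge2$ and $\lambda\le12(\Lambda-T)$. Then $\lambda/N\le12(\Lambda-T)T/n\le3\xi^4$, and

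$$50\kappa Q_{\max}\sqrt{\lambda/N}\le\frac{100\,\kappa R_{\max}\,\xi^2}{1-\gamma}\le100R_{\max}\,\xi\cdot\kappa\sqrt\xi.$$

The last factor $\kappa\sqrt\xi$ is at most $\kappa$, and it is at most 1 if $n\ge\kappa^8\Lambda^2$. Together with $\gamma^M\le\gamma^{M/2}/(1-\gamma)^2$, this gives (3) with the stated constants. ∎

**Proof of Theorem 1, case (b).** If $\eta>Q_{\max}^2$, the right side of (4) exceeds $2\gamma R_{\max}$, so (4) and hence (3) hold. Otherwise it suffices to establish (7). Work on the event of Lemma 3 with $\mathcal H=\{u\in V:\|u\|\le2Q_{\max}\}$, whose members are bounded by $B$.

We have $\ell_{\pi,0,u}+\ell_{\pi,0,-u}=-\frac2T\sum_{t<T}u(X_t)^2$. So whenever $u\in V$ and $\|u\|=2Q_{\max}$, (5) gives

$$\|u\|_n^2\ge\tfrac56\|u\|^2-\eta>Q_{\max}^2.$$

By scaling, every $u\in V$ with $\|u\|_n\le Q_{\max}$ lies in $\mathcal H$.

Let $q=q_{k+1}$ and $\pi=\pi_k$. On the sample, $q$ is the orthogonal projection of its own targets, so $\|q\|_n\le\gamma(R_{\max}+\|q\|_n)$. Hence $\|q\|_n\le Q_{\max}$ and $q\in\mathcal H$.

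Let $h$ be the $L^2(\nu)$ projection of $\mathcal T^\pi q$ onto $V$. Then $\|h-\mathcal T^\pi q\|\le E_1$. By (1), $\|h\|\le\gamma(R_{\max}+2Q_{\max})\le2Q_{\max}$, so $h\in\mathcal H$. Since $\hat{\mathbb E}\ell_{\pi,q,h}\le J_\pi(q)=0$, the left inequality in (6) gives (7). ∎
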